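\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\That}{\widehat{T}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{D_{\mathrm{KL}}}
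\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dn}[1]{\|#1\|_{\cD}}

\title{\Large The Minimax Sample Complexity of Tabular Offline RL:\\ A Distributionally Robust Approach from Expert Data to Partial Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning (RL) asks for a near-optimal policy given only a fixed set of transitions. For a discounted problem with $S$ states, $A$ actions, effective horizon $H$ and single-policy concentrability $C$, Panaganti, Xu, Kalathil and Ghavamzadeh showed that distributionally robust learning finds an $\epsilon$-optimal policy from $\Ot(H^4S^2C/\epsilon^2)$ samples. The best known bound, $\Ot(H^3SC/\epsilon^2)$, is optimal only up to logarithms, and matches the known lower bounds only when $C$ is bounded away from one. We determine the sample complexity up to universal constants for every $C\ge1$. With $L=\log\min\{A,1+H(C-1)\}$ and failure probability $\delta$, it is
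\[
\frac{H^3C\,\big(SL+\min\{L,1\}\log(1/\delta)\big)}{\epsilon^2}+\frac{H^2C\,\big(S+\log(1/\delta)\big)}{\epsilon}.
\]
The upper bound is attained by a distributionally robust algorithm that solves $O(\log N)$ linear programs on $N$ samples. It uses the initial state distribution but does not know $C$. A variant of robust Q-iteration that knows neither attains the same rate up to a logarithmic factor. Our lower bound exceeds the previous one by a factor of order $H$ at $C=1+1/H$.
\end{abstract}

\section{Introduction}

An offline RL algorithm must choose a policy from data that it did not collect. How well it can do depends on how well the data distribution covers the state-action pairs visited by an optimal policy. The standard measure of this coverage is the \emph{single-policy concentrability coefficient} $C\ge1$ \citep{rashidinejad}. At $C=1$ the data come from an expert, the problem is one of imitation, and the error decays like $1/N$ in the sample size $N$. For larger $C$ the data may contain poor actions, and the error decays like $1/\sqrt N$.

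\citet{panaganti} approached this problem through distributionally robust learning (DRL). Their Distributionally Robust Q-Iteration (DRQI) algorithm plans against the worst model in a confidence ball at each state-action pair. Their main theorem bounds its suboptimality by $\Ot(\sqrt{H^4S^2C/N})$. Pessimistic value iteration achieves $\Ot(\sqrt{H^3SC/N})$ \citep{li}. To our knowledge this is still the best general guarantee; see \citet{monograph} for a recent account.

\subsection{Motivation: What Is Left to Settle in Tabular Offline RL?}

Two gaps remain. The first is polynomial. The lower bound of \citet{rashidinejad} scales with $\sqrt{C-1}$, whereas the upper bounds scale with $\sqrt C$. Those authors closed this gap for contextual bandits. For Markov decision processes (MDPs) they left open the range between $C=1+1/N$ and $C=1+\Omega(1)$, and conjectured that pessimistic value iteration adapts optimally to it. This range describes demonstrations that are mostly, but not entirely, correct.

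The second gap is logarithmic. The bound of \citet{li} multiplies $S$ by $\log(NSH/\delta)$, and the lower bounds do not say which part of this factor is needed. We therefore ask:
\begin{quote}
\textit{What is the sample complexity of tabular offline RL, up to universal constants, over the whole range $C\ge1$? Can a tractable distributionally robust algorithm attain it without knowing $C$?}
\end{quote}
We answer both questions. The two gaps are governed by a single quantity,
\begin{equation}\label{eq:L}
L=\log\min\{A,\;1+H(C-1)\}.
\end{equation}
The reason is that a decision which determines the whole return may be made only once, and so may carry only a $1/H$ fraction of the optimal occupancy measure. A slack of $C-1$ in the coverage condition then leaves room for $H(C-1)$ wrong actions, each sampled as often as the right one.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
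\begin{tabular}{lll}
\toprule
Result & Algorithm type & Suboptimality\\
\midrule
\citet{panaganti} & distributionally robust & $\Ot\big(\sqrt{H^4S^2C/N}\big)$\\
\citet{rashidinejad} & reward pessimism & $\Ot\big(\sqrt{H^5SC/N}\big)$\\
\citet{wang} & distributionally robust & $\Ot\big(\sqrt{H^3SC/N}\big)$ for large $N$\\
\citet{li} & reward pessimism & $\sqrt{H^3SC\log(NSH)/N}$\\
\citet{kumar} & behavior cloning & $\Ot\big(H^2(C-1)+H^2S/N\big)$\\
\citet{rashidinejad} & lower bound & $\sqrt{H^3S(C-1)/N}+H^2S/N$\\
\midrule
This work, Theorem~\ref{thm:main} & distributionally robust & $\sqrt{H^3SCL/N}+H^2SC/N$\\
This work, Theorem~\ref{thm:lower} & lower bound & $\sqrt{H^3SCL/N}+H^2SC/N$\\
\bottomrule
\end{tabular}
\caption{Guarantees at a fixed confidence level, for rewards in $[0,1]$. Universal constants and the cap at $H$ are omitted. Logarithms are hidden only where $\Ot$ appears.}
\label{tbl}
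\end{table}

\subsection{Comparisons and Contributions}

Table~\ref{tbl} lists the closest results. \citet{wang} observed that an uncertainty set need not contain the true model, and used smaller radii to match the rate of \citet{li} for large $N$. \citet{kumar} analyzed behavior cloning on near-expert data; we have rescaled their bound to our normalization. \citet{zurek} recently determined the sample complexity of discounted RL up to constants under nonadaptive sampling from a generative model. In that setting every pair can be sampled, so partial coverage does not arise.

\textbf{Our Contributions:} $(i)$ We give the Distributionally Robust Linear Programming (DRLP) algorithm and bound its suboptimality for every $N$ and $C$, with no hidden logarithms (Theorem~\ref{thm:main}). The algorithm takes the initial state distribution as an input, which DRQI does not.\\
$(ii)$ We give Switching DRQI, which has the same inputs as DRQI and loses at most a logarithmic factor relative to DRLP (Theorem~\ref{thm:switch}).\\
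$(iii)$ We prove a lower bound that matches Theorem~\ref{thm:main} in all of $S,A,H,C,N$ and $\delta$ (Theorem~\ref{thm:lower}). At $C=1+1/H$ and large $N$, it exceeds the suboptimality lower bound of \citet{rashidinejad} by a factor of order $\sqrt H$. So optimal adaptation to $C$ is possible, as they anticipated, but the optimal rate is not the one in their lower bound. We make no claim about their particular algorithm.

\textbf{Comparison with \citet{li}:} As a function of $C$, our bound is never worse than theirs, up to a constant. For $C\ge2$ it replaces $S\log(NSH/\delta)$ by $S\log\min\{A,HC\}+\log(1/\delta)$. For $S/N\ll C-1\ll1/H$ the gain is polynomial. At $C-1=\sqrt{S/(HN)}$, for example, their bound and the behavior cloning bound are both of order $H(HS/N)^{1/2}$ up to logarithms, and ours is $H(HS/N)^{3/4}$. The results of \citet{li} and \citet{wang} also hold with a clipped coefficient that can be much smaller than $C$, and on such instances their bounds can be better than ours. Our optimality claim concerns the unclipped coefficient used by \citet{panaganti}.

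\textbf{Comparison with linear programming methods:} Bounding density ratios in the occupancy linear program is an existing idea \citep{chen,zhan,ozdaglar}. Our capacity constraint is a close relative of the deviation control of \citet{chen}, who also adapt to an unknown $C$ and obtain sample complexity $\Ot(H^4SC/\epsilon^2)$. Our program additionally lets occupancy leak away where the data run out, and the analysis that gives the sharp rate is new.

\section{Preliminaries}

\textbf{Notations:} We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The relation $x\lesssim y$ means $x\le cy$ for a universal constant $c$, and $x\asymp y$ means $x\lesssim y\lesssim x$. For a distribution $p$ and a function $f$, the mean of $f$ under $p$ is $pf$. Logarithms are natural.

\textbf{Markov Decision Process:} We consider an MDP $(\cS,\cA,r,P^o,\gamma,d_0)$ with $S$ states, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$, discount $\gamma\in[0,1)$ and initial distribution $d_0$. Put $H=1/(1-\gamma)$. As in \citet{panaganti}, the reward is known and the kernel $P^o$ is not. Let $V^\pi\in[0,H]^{\cS}$ be the value function of $\pi$ and let $J(\pi)=\ip{d_0}{V^\pi}$. Fix a deterministic policy $\pi^*$ that is optimal from every state, with value $V^*$. Its occupancy measure is $d^*(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\PP_{\pi^*}(s_t=s)$, where $s_0\sim d_0$. The variance of $f$ under $P^o_{s,a}$ is $\Var_{s,a}(f)$.

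\textbf{Offline RL:} The dataset $\cD$ consists of $N$ independent triples $(s_i,a_i,s_i')$ with $(s_i,a_i)\sim\mu$ and $s_i'\sim P^o_{s_i,a_i}$. The distribution $\mu$ is unknown. With the convention $0/0=0$, define
\[
C_{\pi^*}=\max_s\frac{d^*(s)}{\mu(s,\pi^*(s))},\qquad \Sub(\pi)=J(\pi^*)-J(\pi).
\]
Throughout, $C$ is any finite number with $C\ge C_{\pi^*}$. Let $N(s,a)$ be the number of samples at $(s,a)$, let $\muhat(s,a)=N(s,a)/N$, and let $\cX$ be the set of observed pairs. For $(s,a)\in\cX$, the empirical next-state distribution is $\Phat_{s,a}$. With $L$ as in \eqref{eq:L}, our target rate is
\begin{equation}\label{eq:Psi}
\Psi=H\wedge\Bigg(\sqrt{\frac{H^3C\big(SL+(1\wedge L)\log(1/\delta)\big)}{N}}+\frac{H^2C\big(S+\log(1/\delta)\big)}{N}\Bigg).
\end{equation}

\section{Distributionally Robust Linear Programming (DRLP) Algorithm}

DRQI fixes a radius at each pair in advance, large enough for all the confidence statements to hold together. We instead let the adversary choose the radii and charge it for them.

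For $V\in[0,H]^{\cS}$ and $(s,a)\in\cX$, consider the law of the Bellman target $r(s,a)+\gamma V(s')$ under $s'\sim\Phat_{s,a}$. Among laws on $[0,H]$ within $1$-Wasserstein distance $\rho_{s,a}$ of it, the least mean is $(r(s,a)+\gamma\Phat_{s,a}V-\rho_{s,a})_+$. Indeed, the mean is $1$-Lipschitz for this distance, and scaling the target towards zero attains the bound. We give unobserved pairs the value zero. The robust value $\Vhat^\pi_\rho$ of a stationary policy is then the fixed point of the monotone contraction
\[
(\That^\pi_\rho V)(s)=\sum_{a:(s,a)\in\cX}\pi(a|s)\big(r(s,a)+\gamma\Phat_{s,a}V-\rho_{s,a}\big)_+ .
\]
Put $\nu_0=(1-\gamma)d_0$. At price $B>0$, our DRL problem is
\begin{equation}\label{eq:drl}
\max_\pi\ \inf_{\rho\ge0}\ \Big\{\ip{\nu_0}{\Vhat^\pi_\rho}+B\sum_s\max_a\muhat(s,a)\rho_{s,a}\Big\}.
\end{equation}

This problem is a linear program. For $z\in\R^{\cX}$, extended by zero to all pairs, define
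\[
\bar z(s)=\sum_az(s,a),\qquad \partial z=\bar z-\gamma\sum_{(s,a)\in\cX}z(s,a)\Phat_{s,a},\qquad
\dn z=\max_s\sum_{a:(s,a)\in\cX}\frac{|z(s,a)|}{\muhat(s,a)} .
\]
Call $q\in\R^{\cX}$ \emph{$B$-feasible} if $q\ge0$, $\partial q\le\nu_0$ and $\dn q\le B$. Such a $q$ is an occupancy flow in the empirical model that respects a capacity and may leak. Let
\begin{equation}\label{eq:lp}
v_B=\max\{\ip qr:\ q\text{ is $B$-feasible}\},
\end{equation}
and let $q_B$ be a maximizer. Define $\pi_q(a|s)=q(s,a)/\bar q(s)$, with an arbitrary choice where $\bar q(s)=0$, and write $\pi_B=\pi_{q_B}$. Proposition~\ref{prop:dual} shows that \eqref{eq:drl} has value $v_B$ and is solved by $\pi_B$. Algorithm~\ref{alg} selects $B$ by complexity penalization. It uses a universal constant $c_0$, which is fixed in Appendix~\ref{app:drlp}.

\begin{algorithm}[t]
\caption{Distributionally Robust Linear Programming (DRLP)}\label{alg}
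\begin{algorithmic}[1]
\STATE \textbf{Input:} Data $\cD$, initial distribution $d_0$, confidence level $\delta\in(0,1)$
\FOR{$B\in\{8\cdot4^j: j=0,1,\dots,\lfloor\log_4N\rfloor\}$}
\STATE Solve \eqref{eq:lp} to obtain $v_B$ and $\pi_B$
\STATE Set $\alpha_B=\sqrt{HB\big(S\log(e+(A\wedge HB))+\log(3/\delta)\big)/N}$
\ENDFOR
\STATE \textbf{Output:} $\pi_{\widehat B}$, where $\widehat B$ maximizes $v_B-c_0\alpha_B$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $N\ge1$ and $\delta\in(0,1)$, the DRLP policy $\pihat$ satisfies $\Sub(\pihat)\lesssim\Psi$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}[Proof Sketch]
The capacity constraint makes $q/(B\muhat)$ a mixture of vectors that select at most one action per state. Both the sampling error of $q$ and its variance proxy are linear in this mixture. This gives a Bernstein inequality that holds for all flows and all value functions at once, at a cost of order $S(1+L)$ in the exponent (Proposition~\ref{prop:conc}). We then bound the variance along a flow by the value of its source (Lemma~\ref{lem:flow}).

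We use that bound three times. Applied to a discounted hitting probability, it shows that some feasible flow follows $\pi^*$ and leaks little. Applied to the difference between this flow and $q_B$, it gives the near-expert rate, because that difference is fed only by leaks and by actions other than those of $\pi^*$. Applied to $V^*-V^{\pi_B}$, it transfers the guarantee to the true MDP. The full proof is in Appendix~\ref{app:drlp}.
\end{proof}

\section{Switching Distributionally Robust Q-Iteration Algorithm}

We next remove the need to know $d_0$. We keep the rectangular Kullback--Leibler (KL) uncertainty sets of robust dynamic programming \citep{iyengar}. Following \citet{wang}, we use radii with no factor of $S$. Let $\iota=\log(3N/\delta)$ and $\rho_{s,a}=c_2\iota/N(s,a)$, where $c_2\ge1$ is a large universal constant. For $(s,a)\in\cX$ define
\[
(\That V)(s,a)=r(s,a)+\gamma\Big(\inf_{P:\,\KL(P,\Phat_{s,a})\le\rho_{s,a}}PV-H\rho_{s,a}\Big)_+,
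\]
and put $(\That V)(s,a)=r(s,a)$ for the other pairs.

Let $\beta(s)$ be a most frequently observed action at $s$, with ties broken by a fixed rule. Falling back on the behavior policy is familiar from safe policy improvement \citep{laroche}. Here the agent starts by following $\beta$ and pays a \emph{one-time} price $\lambda$ to leave it:
\[
\lambda=H\sqrt{\frac{S\iota}{N\eta}},\qquad \eta=1-\sum_s\muhat(s,\beta(s))+\frac{S\iota}{N}.
\]
Since $\That$ is $\gamma$-Lipschitz in the supremum norm, Q-iteration converges to the unique solution $V_0,V_1\in[0,H]^{\cS}$ of
\begin{equation}\label{eq:switch}
V_1(s)=\max_a(\That V_1)(s,a),\qquad V_0(s)=\max\big\{V_1(s)-\lambda,\ (\That V_0)(s,\beta(s))\big\}.
\end{equation}
Let $\pi_1$ be greedy for the first equation. Let $G$ be the set of states at which the second maximum selects $V_1(s)-\lambda$. The \emph{Switching DRQI} policy follows $\beta$ until it first enters $G$, and follows $\pi_1$ from then on. It is deterministic and uses one bit of memory. Ties in \eqref{eq:switch} may be broken arbitrarily, so the greedy choices of any sufficiently late iterate define such a policy.

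\begin{theorem}\label{thm:switch}
For every $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the Switching DRQI policy $\pihat$ satisfies
\[
\Sub(\pihat)\lesssim\sqrt{\frac{H^3SC\,\big(1\wedge H(C-1)\big)\,\iota}{N}}+\frac{H^2SC\iota}{N}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:switch}. Since $1\wedge H(C-1)\lesssim L$ and $\Sub\le H$, the theorem gives $\Sub(\pihat)\lesssim\iota\Psi$.

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There is a universal constant $c_3>0$ with the following property. Let $S\ge3$, $A\ge2$, $\gamma\in[1/2,1)$, $C\ge1$, $N\ge1$ and $\delta\in(0,1/8]$. For every algorithm there are an MDP and a data distribution with $C_{\pi^*}\le C$ for which $\PP(\Sub(\pihat)\ge c_3\Psi)>\delta$. The algorithm may be randomized, may know $r,d_0$ and $C$, and may output a history-dependent policy.
\end{theorem}

\begin{corollary}\label{cor}
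Take $S,A,\gamma,C,\delta$ as in Theorem~\ref{thm:lower}, and consider the instances with $C_{\pi^*}\le C$ and known $r$ and $d_0$. For $0<\epsilon<c_3H$, the number of samples that is necessary and sufficient for $\Sub(\pihat)\le\epsilon$ with probability $1-\delta$ is, up to universal constants,
\[
\frac{H^3C\big(SL+(1\wedge L)\log(1/\delta)\big)}{\epsilon^2}+\frac{H^2C\big(S+\log(1/\delta)\big)}{\epsilon}.
\]
The minimax expected suboptimality is of order $H\wedge\big(\sqrt{H^3SCL/N}+H^2SC/N\big)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:lower}. When $N\ge HS$ the expected suboptimality has three regimes, subject to the cap at $H$:
\[
\frac{H^2S}{N}\ \ \text{if } C-1\le\frac SN,\qquad
H^2\sqrt{\frac{S(C-1)}{N}}\ \ \text{if }\frac SN\le C-1\le\frac1H,\qquad
\sqrt{\frac{H^3SCL}{N}}\ \ \text{if } C-1\ge\frac1H .
\]

\section{Conclusion}

We have determined the sample complexity of tabular offline RL under single-policy concentrability up to universal constants, and shown that a distributionally robust algorithm attains it. In the worst case, near-expert data improve the polynomial rate only when $C-1$ is below $1-\gamma$. We have not optimized the constants or tested the algorithms numerically. We leave open whether the logarithm in Theorem~\ref{thm:switch} can be removed when $d_0$ is unknown, and what the sharp rates are for the clipped coefficient and for linear MDPs.

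\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020)]{agarwal} A.~Agarwal, S.~Kakade and L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem[Azar et~al.(2013)]{azar} M.~G. Azar, R.~Munos and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chen et~al.(2022)]{chen} F.~Chen, J.~Zhang and Z.~Wen. A near-optimal primal-dual method for off-policy learning in CMDP. arXiv:2207.06147, 2022.
\bibitem[Chen et~al.(2026)]{monograph} Y.~Chen, Y.~Chi, J.~Fan, G.~Li, Y.~Wei and Y.~Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.
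\bibitem[Iyengar(2005)]{iyengar} G.~N. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2), 2005.
\bibitem[Kumar et~al.(2022)]{kumar} A.~Kumar, J.~Hong, A.~Singh and S.~Levine. When should we prefer offline reinforcement learning over behavioral cloning? arXiv:2204.05618, 2022.
\bibitem[Laroche et~al.(2019)]{laroche} R.~Laroche, P.~Trichelair and R.~Tachet des Combes. Safe policy improvement with baseline bootstrapping. \emph{ICML}, 2019.
\bibitem[Li et~al.(2024)]{li} G.~Li, L.~Shi, Y.~Chen, Y.~Chi and Y.~Wei. Settling the sample complexity of model-based offline reinforcement learning. \emph{Annals of Statistics}, 52(1), 2024. arXiv:2204.05275.
\bibitem[Ozdaglar et~al.(2023)]{ozdaglar} A.~Ozdaglar, S.~Pattathil, J.~Zhang and K.~Zhang. Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861; conference version in \emph{ICML}, 2023.
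\bibitem[Panaganti et~al.(2023)]{panaganti} K.~Panaganti, Z.~Xu, D.~Kalathil and M.~Ghavamzadeh. Bridging distributionally robust learning and offline RL: An approach to mitigate distribution shift and partial data coverage. arXiv:2310.18434, 2023.
\bibitem[Rajaraman et~al.(2020)]{rajaraman} N.~Rajaraman, L.~F. Yang, J.~Jiao and K.~Ramchandran. Toward the fundamental limits of imitation learning. \emph{NeurIPS}, 2020.
\bibitem[Rashidinejad et~al.(2021)]{rashidinejad} P.~Rashidinejad, B.~Zhu, C.~Ma, J.~Jiao and S.~Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. arXiv:2103.12021, 2021.
\bibitem[Tsybakov(2009)]{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wang et~al.(2024)]{wang} Y.~Wang, J.~Xiong and S.~Zou. Achieving the asymptotically optimal sample complexity of offline reinforcement learning: A DRO-based approach. \emph{TMLR}, 2024. arXiv:2305.13289.
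\bibitem[Zhan et~al.(2022)]{zhan} W.~Zhan, B.~Huang, A.~Huang, N.~Jiang and J.~D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. \emph{COLT}, 2022.
\bibitem[Zurek and Chen(2026)]{zurek} M.~Zurek and Y.~Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\end{thebibliography}

\clearpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\appendix

\section{Useful Technical Results}

Throughout the appendices, $\tau=\log(3/\delta)$. Replacing $\log(1/\delta)$ by $\tau$ in \eqref{eq:Psi} changes $\Psi$ by at most a factor of three. We use the following standard facts.
\begin{itemize}
\item \emph{Bernstein's inequality} \citep{blm}. Let $n$ i.i.d.\ variables have variance at most $\sigma^2$ and lie within $b$ of their mean. With probability at least $1-2e^{-u}$, their average is within $\sqrt{2\sigma^2u/n}+bu/n$ of that mean.
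\item \emph{KL duality} \citep{iyengar}. For a distribution $Q$ on a finite set and $\rho>0$,
\[
\inf_{P:\,\KL(P,Q)\le\rho}Pf=\sup_{\theta>0}\big\{-\theta^{-1}\log Qe^{-\theta f}-\rho/\theta\big\}.
\]
\item \emph{Donsker--Varadhan inequality} \citep{blm}. For bounded $f$, we have $Pf\le\KL(P,Q)+\log Qe^f$.
\item \emph{Bretagnolle--Huber inequality} \citep{tsybakov}. For every event $E$, we have $P(E)+Q(E^c)\ge\frac12e^{-\KL(P,Q)}$.
\end{itemize}

The first lemma is the usual volumetric argument, carried out in a norm adapted to the variance.

\begin{lemma}[Uniform Bernstein inequality]\label{lem:bern}
Let $Y_i\sim p_i$, $i\le N$, be independent elements of $\cS$, and fix $\sigma_i\in\{-1,0,1\}$ and $u>0$. Put $X(f)=\sum_i\sigma_i(f(Y_i)-p_if)$ and $W(f)=\sum_i|\sigma_i|\Var_{p_i}(f)$. With probability at least $1-5^Se^{-u}$,
\[
|X(f)|\le4\sqrt{uW(f)}+8u\|f\|_\infty\qquad\text{for all }f\in\R^{\cS}.
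\]
\end{lemma}
\begin{proof}
The formula $\|f\|_\circ=\max\{\sqrt{W(f)/u},2\|f\|_\infty\}$ defines a norm. If $\|f\|_\circ\le1$, each summand of $X(f)$ lies in $[-1,1]$. On that interval $e^x\le1+x+x^2$, so $\E e^{X(f)}\le e^{W(f)}\le e^u$. Hence $\PP(X(f)>2u)\le e^{-u}$.

The unit ball of an $S$-dimensional normed space contains a $1/2$-net of at most $5^S$ points. Suppose that $X\le2u$ on this net, and let $X^*$ be the supremum of $X$ on the ball. Linearity gives $X^*\le2u+X^*/2$. Thus $|X(f)|\le4u\|f\|_\circ$ for every $f$.
\end{proof}

Write $\muhat^*(s)=\muhat(s,\pi^*(s))$. Let $m=1-\sum_s\muhat^*(s)$ be the fraction of samples that disagree with $\pi^*$.

\begin{lemma}[Counts]\label{lem:count}
With probability at least $1-2\delta/3$,
\begin{align}
m&\le 2(C-1)/C+\tau/N,\label{eq:m}\\
\ip{d^*}{\chi}&\le2C\big(\ip{\muhat^*}{\chi}+(S+\tau)/N\big)\qquad\text{for all }\chi\in[0,1]^{\cS}.\label{eq:cover}
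\end{align}
\end{lemma}
\begin{proof}
A binomial variable $Y$ satisfies $\E e^Y\le e^{2\E Y}$ and $\E e^{-Y}\le e^{-\E Y/2}$. Put $\mu^*(s)=\mu(s,\pi^*(s))\ge d^*(s)/C$. The variable $Nm$ is binomial with mean at most $N(1-1/C)$. By Markov's inequality, \eqref{eq:m} fails with probability at most $e^{-\tau}$.

Likewise, for each $F\subseteq\cS$, the bound $\mu^*(F)/2-\muhat^*(F)\le(S+\tau)/N$ fails with probability at most $e^{-S-\tau}$. A union bound over $F$ gives $\sum_s(\mu^*(s)/2-\muhat^*(s))_+\le(S+\tau)/N$ with probability at least $1-e^{-\tau}$. This implies \eqref{eq:cover}.
\end{proof}

\begin{lemma}[Minimum principle]\label{lem:min}
Suppose that at each state, either $f(s)\ge0$ or $f(s)\ge\gamma p_sf$ for some distribution $p_s$. Then $f\ge0$.
\end{lemma}
\begin{proof}
A negative minimum would satisfy $\min f\ge\gamma\min f$, which is impossible.
\end{proof}

\section{Proofs for Distributionally Robust Linear Programming (DRLP)}\label{app:drlp}

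We first verify that the linear program solves the robust problem.

\begin{proposition}\label{prop:dual}
Problem \eqref{eq:drl} has value $v_B$, and $\pi_B$ attains it.
\end{proposition}
\begin{proof}
Fix $\rho\ge0$ and put $V=\Vhat^{\pi_B}_\rho\ge0$. Feasibility and the fixed-point equation give
\[
\ip{\nu_0}{V}\ge\ip{\partial q_B}{V}\ge\ip{q_B}{r-\rho}\ge v_B-B\sum_s\max_a\muhat(s,a)\rho_{s,a}.
\]
So $\pi_B$ achieves at least $v_B$ in \eqref{eq:drl}.

By linear programming duality, there are $V,b\in\R_+^{\cS}$ with $\ip{\nu_0}{V}+B\sum_sb(s)=v_B$ and
\[
V(s)\ge r(s,a)+\gamma\Phat_{s,a}V-b(s)/\muhat(s,a)\qquad\text{on }\cX.
\]
Replacing $V$ by $V\wedge H$ preserves these constraints and does not increase the objective. Take $\rho_{s,a}=b(s)/\muhat(s,a)$. For every $\pi$ we then have $V\ge\That^\pi_\rho V$, and hence $V\ge\Vhat^\pi_\rho$. So no policy achieves more than $v_B$.
\end{proof}

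For $z\in\R^{\cX}$ and $f\in\R^{\cS}$, define the sampling error and its variance proxy by
\[
\err(z,f)=\gamma\sum_{s,a}z(s,a)(\Phat_{s,a}-P^o_{s,a})f,\qquad
\cV(z,f)=\gamma\sum_{s,a}|z(s,a)|\Var_{s,a}(f).
\]
The definition of $\partial z$ gives the identity
\begin{equation}\label{eq:id}
\ip{\partial z}{f}=\sum_{s,a}z(s,a)\big(f(s)-\gamma P^o_{s,a}f\big)-\err(z,f).
\end{equation}
Call a pair of numbers $(B,M)$ \emph{admissible} if $B\ge1$ and $M\ge HBm$. For such a pair put
\begin{equation}\label{eq:kappa}
\kappa=\frac BN\Big(S\log\big(e+(A\wedge M)\big)+\tau\Big),\qquad \xi=H\kappa+\sqrt{H\kappa(1\wedge M)}.
\end{equation}

\begin{proposition}\label{prop:conc}
With probability at least $1-\delta/3$, the following holds simultaneously for all admissible $(B,M)$, all $z\in\R^{\cX}$ with $\dn z\le2B$, and all $f\in[0,H]^{\cS}$:
\[
|\err(z,f)|\lesssim\sqrt{\kappa\,\cV(z,f)}+\xi .
\]
\end{proposition}
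\begin{proof}
Condition on $(s_i,a_i)_{i\le N}$. The next states remain independent. Rank the observed pairs with $a\ne\pi^*(s)$ by decreasing count, breaking ties by a fixed rule. For $j\ge0$, let $\cX_j$ consist of the first $2^jS$ of these pairs (all of them, if there are fewer), together with the observed pairs $(s,\pi^*(s))$. Then $|\cX_j|\le2^{j+1}S$.

\emph{Selections.} A selection on $\cX_j$ is a map $\sigma:\cX\to\{-1,0,1\}$ that is supported on $\cX_j$ and has at most one nonzero entry per state. If state $s$ has $n_s$ pairs in $\cX_j$, the arithmetic-geometric mean inequality bounds the number of selections by
\[
\prod_s(1+2n_s)\le(1+2^{j+2})^S\le2^{(j+3)S}.
\]
Apply Lemma~\ref{lem:bern} to each selection, with $\sigma_i=\sigma(s_i,a_i)$ and $u_j=\tau+(2j+5)S$. The total failure probability is at most
\[
e^{-\tau}\sum_{j\ge0}\big(5\cdot2^{j+3}e^{-2j-5}\big)^S\le e^{-\tau}\,\frac{40e^{-5}}{1-2e^{-2}}\le\frac\delta3 .
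\]
Assume from now on that no failure occurs.

\emph{Mixtures.} Let $z$ be supported on $\cX_j$ with $\dn z\le2B$, and put $w=z/(2B\muhat)$. Then $\sum_a|w(s,a)|\le1$ at each state. Draw a random selection by picking action $a$ at state $s$ with probability $|w(s,a)|$ and giving it the sign of $w(s,a)$. This selection has $\E\sigma=w$ and $\E|\sigma|=|w|$. Average the conclusion of Lemma~\ref{lem:bern} over $\sigma$, use Jensen's inequality, and multiply by $2B\gamma/N$. With $x_j=2Bu_j/N$, we obtain
\begin{equation}\label{eq:level}
|\err(z,f)|\le4\sqrt{x_j\cV(z,f)}+8Hx_j .
\end{equation}

\emph{Rare pairs.} Now take any $z$ with $\dn z\le2B$. Let $k$ be the least nonnegative integer with $2^k\ge A\wedge(1+M)$. Then $x_k\lesssim\kappa$. By \eqref{eq:level}, the restriction of $z$ to $\cX_k$ contributes at most a constant times $\sqrt{\kappa\cV(z,f)}+H\kappa$. If $2^k\ge A$, then $\cX_k=\cX$ and we are done.

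Otherwise $2^k\ge1+M$. For $j>k$, let $z_j$ be the restriction of $z$ to $\cX_j\setminus\cX_{j-1}$. Each pair in this set has $\muhat(s,a)\le m/(2^{j-1}S)$. Summing the capacity constraint over states and using admissibility gives
\[
y_j:=\|z_j\|_1\le2^{2-j}Bm\le2^{2-(j-k)}(1\wedge M)/H .
\]
We have $|\err(z_j,f)|\le Hy_j$ and $\cV(z_j,f)\le H^2y_j$. Combining these with \eqref{eq:level},
\[
|\err(z_j,f)|\le H\big(4\sqrt{x_jy_j}+(y_j\wedge8x_j)\big)\le7H\sqrt{x_jy_j}.
\]
Since $x_j\le(1+j-k)x_k$, the sum over $j>k$ is at most a constant times
\[
\sqrt{H\kappa(1\wedge M)}\ \sum_{i\ge1}\sqrt{(1+i)2^{-i}}\lesssim\xi.\qedhere
\]
\end{proof}

For the rest of this appendix we work on the intersection of the events of Lemma~\ref{lem:count} and Proposition~\ref{prop:conc}. It has probability at least $1-\delta$, and all remaining arguments are deterministic. In Lemmas~\ref{lem:flow}--\ref{lem:local}, $(B,M)$ is any admissible pair. We repeatedly use $H\kappa\le\xi$ and $c\sqrt{xy}\le y/2+c^2x/2$.

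The next lemma adapts the total variance argument of \citet{azar} to empirical flows with an arbitrary source $\nu$.

\begin{lemma}\label{lem:flow}
Let $z\ge0$ and $\nu\ge0$ satisfy $\dn z\le2B$ and $\partial z\le\nu$. Let $f\in[0,H]^{\cS}$ satisfy
\begin{equation}\label{eq:super}
\gamma\sum_az(s,a)P^o_{s,a}f\le\bar z(s)f(s)\qquad\text{for all }s.
\end{equation}
Then every $y\in\R^{\cX}$ with $|y|\le z$ satisfies $|\err(y,f)|\lesssim\sqrt{H\kappa\ip\nu f}+\xi$.
\end{lemma}
\begin{proof}
Let $\phi(x)=x-x^2/(2H)$ and $h=\phi\circ f$. On $[0,H]$ the function $\phi$ is concave, nondecreasing and $1$-Lipschitz, and $\phi(0)=0$. Hence $0\le h\le f$ and $\cV(z,h)\le\cV(z,f)$. Also,
\[
\Var_{s,a}(f)/(2H)=\phi(P^o_{s,a}f)-P^o_{s,a}h .
\]
The inequality $\gamma\phi(x)\le\phi(\gamma x)$, Jensen's inequality and \eqref{eq:super} give $\gamma\sum_az(s,a)\phi(P^o_{s,a}f)\le\bar z(s)h(s)$. By \eqref{eq:id} and Proposition~\ref{prop:conc}, for a universal constant $c$,
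\begin{align*}
\frac{\cV(z,f)}{2H}&\le\sum_{s,a}z(s,a)\big(h(s)-\gamma P^o_{s,a}h\big)=\ip{\partial z}{h}+\err(z,h)\\
&\le\ip\nu f+c\sqrt{\kappa\cV(z,f)}+c\xi\ \le\ \ip\nu f+\frac{\cV(z,f)}{4H}+c^2H\kappa+c\xi .
\end{align*}
Thus $\cV(y,f)\le\cV(z,f)\lesssim H\ip\nu f+H\xi$. Apply Proposition~\ref{prop:conc} to $y$ and use $\sqrt{H\kappa\xi}\le\xi$.
\end{proof}

Let $g(s,a)=V^*(s)-r(s,a)-\gamma P^o_{s,a}V^*\ge0$ be the action gap, and let $v^*=J(\pi^*)/H\le1$. Since $r+g\ge0$, the function $V^*$ satisfies \eqref{eq:super} for every $z\ge0$. For a $B$-feasible $q$, define its leak and its regret by
\[
\ell_q=\nu_0-\partial q\ge0,\qquad R(q)=\ip qg+\ip{\ell_q}{V^*}.
\]
Taking $f=V^*$ in \eqref{eq:id} gives
\begin{equation}\label{eq:value}
\ip qr=v^*-R(q)+\err(q,V^*).
\end{equation}
We now relate these empirical quantities to the true performance of $\pi_q$.

\begin{lemma}\label{lem:transfer}
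Every $B$-feasible $q$ satisfies
\[
\Sub(\pi_q)/H\lesssim R(q)+\xi\qquad\text{and}\qquad \ip qr-J(\pi_q)/H\lesssim\sqrt{H\kappa}+\xi .
\]
\end{lemma}
\begin{proof}
Let $U=V^*-V^{\pi_q}$ and $\Delta=\ip{\nu_0}{U}=\Sub(\pi_q)/H\le1$. We have $0\le U\le V^*$ and
\[
U(s)=\sum_a\pi_q(a|s)\big(g(s,a)+\gamma P^o_{s,a}U\big).
\]
So $U$ satisfies \eqref{eq:super} with $z=q$, and Lemma~\ref{lem:flow} gives $|\err(q,U)|\lesssim\sqrt{H\kappa\Delta}+\xi$. By \eqref{eq:id},
\[
\Delta=\ip qg+\ip{\ell_q}{U}-\err(q,U)\le R(q)+|\err(q,U)| .
\]
Absorbing $\Delta/2$ into the left side proves the first claim. For the second, \eqref{eq:value} gives
\[
\ip qr-J(\pi_q)/H=\Delta-R(q)+\err(q,V^*)\le|\err(q,U)|+|\err(q,V^*)|.
\]
Lemma~\ref{lem:flow} with $\nu=\nu_0$ bounds both terms as required.
\end{proof}

The optimal policy need not fit within the empirical capacities. We show that truncating its flow costs little.

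\begin{lemma}\label{lem:comp}
If $B\ge4C$, there is a $B$-feasible $q^\circ$, supported on the pairs $(s,\pi^*(s))$, with $R(q^\circ)\lesssim\xi$.
\end{lemma}
\begin{proof}
On the box $\{x:0\le x\le B\muhat^*\}$, consider the map
\[
x\mapsto B\muhat^*\wedge\Big(\nu_0+\gamma\sum_{s:\,\muhat^*(s)>0}x(s)\Phat_{s,\pi^*(s)}\Big),
\]
where the minimum is coordinatewise. This is a $\gamma$-contraction in $\ell_1$. Let $x$ be its fixed point, put $q^\circ(s,\pi^*(s))=x(s)$, and set the other entries to zero. Then $q^\circ$ is $B$-feasible. Its leak $\ell$ vanishes outside the saturated set $F=\{s:x(s)=B\muhat^*(s)\}$.

Let $T_F\ge0$ be the hitting time of $F$ under $\pi^*$ in the \emph{true} MDP. Put $\psi(s)=\E[\gamma^{T_F}\mid s_0=s]$, with $\gamma^0=1$ and $\gamma^\infty=0$, and put $\chi(s)=\psi(s)-\gamma P^o_{s,\pi^*(s)}\psi$. Then $\psi=1$ on $F$, $\chi=0$ outside $F$, and $0\le\chi\le1$. The flow equation for $d^*$ gives $p:=\ip{\nu_0}{\psi}=\ip{d^*}{\chi}$. By \eqref{eq:cover} and $B\ge4C$,
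\[
\ip x\chi=B\ip{\muhat^*}{\chi}\ge2p-B(S+\tau)/N\ge2p-\kappa .
\]
With $z=q^\circ$ and $f=\psi$, identity \eqref{eq:id} reads $p-\|\ell\|_1=\ip x\chi-\err(q^\circ,\psi)$. Since $\chi\ge0$, Lemma~\ref{lem:flow} applies to $f=H\psi$. Therefore, for a universal constant $c$,
\[
H\|\ell\|_1\le-Hp+H\kappa+\err(q^\circ,H\psi)\le-Hp+H\kappa+c\sqrt{H\kappa\cdot Hp}+c\xi\lesssim\xi .
\]
Finally, $\ip{q^\circ}{g}=0$, so $R(q^\circ)\le H\|\ell\|_1$.
\end{proof}

\begin{lemma}\label{lem:local}
If $B\ge4C$, then $\Sub(\pi_B)\lesssim H\xi$.
\end{lemma}
\begin{proof}
Write $q=q_B$ and $y=q-q^\circ$. Since $\ip qr\ge\ip{q^\circ}{r}$, equation \eqref{eq:value} gives
\begin{equation}\label{eq:basic}
R(q)\le R(q^\circ)+\err(y,V^*).
\end{equation}
We apply Lemma~\ref{lem:flow} in one of two ways. In both, $\dn z\le2B$ and $|y|\le z$.

If $M\ge1$, take $z=q+q^\circ$ and $\nu=2\nu_0$. Then $\ip{\nu}{V^*}\le2$.

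If $M<1$, take $z=|y|$ and let $o(s)=\sum_{a\ne\pi^*(s)}q(s,a)$. Because $q^\circ$ uses only the actions of $\pi^*$, we have $\bar z=|\bar y-o|+o\le|\bar y|+2o$. Moreover,
\[
\bar y=\gamma\sum_{s,a}y(s,a)\Phat_{s,a}+\ell_{q^\circ}-\ell_q .
\]
It follows that $\partial z\le\nu:=\ell_q+\ell_{q^\circ}+2o$. The capacity constraint gives $\|o\|_1\le Bm\le M/H$. Hence $\ip{\nu}{V^*}\le R(q)+R(q^\circ)+2M$.

In either case,
\[
|\err(y,V^*)|\lesssim\sqrt{H\kappa\big(R(q)+R(q^\circ)+(1\wedge M)\big)}+\xi .
\]
Together with \eqref{eq:basic} and Lemma~\ref{lem:comp}, this gives $R(q)\lesssim\sqrt{\xi R(q)}+\xi$. So $R(q)\lesssim\xi$, and Lemma~\ref{lem:transfer} finishes the proof.
\end{proof}

We can now bound the suboptimality when the price has the right order.

\begin{proposition}\label{prop:fixed}
If $4C\le B\le16C$, then $\Sub(\pi_B)\lesssim\Psi$.
\end{proposition}
\begin{proof}
Put $b_1=HC(SL+(1\wedge L)\tau)/N$ and $b_2=HC(S+\tau)/N$, so that $\Psi\asymp H\big(1\wedge(\sqrt{b_1}+b_2)\big)$. If $HB\tau/N>1$, then $b_2>1/16$ and the claim follows from $\Sub\le H$.

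Otherwise take $M=32H(C-1)+HB\tau/N$, which is admissible by \eqref{eq:m}. Then $\log(e+(A\wedge M))\lesssim1+L$. Since $A\ge2$, we have $1\wedge H(C-1)\lesssim1\wedge L$, and so $1\wedge M\lesssim(1\wedge L)+H\kappa$. Using $(1+L)(1\wedge L)\le2L$, we find
\[
H\kappa\lesssim b_1+b_2,\qquad H\kappa(1\wedge L)\lesssim b_1,\qquad\text{and hence}\qquad \xi\lesssim\sqrt{b_1}+b_1+b_2 .
\]
If $b_1\le1$, the claim follows from Lemma~\ref{lem:local}. If $b_1>1$, it follows from $\Sub\le H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $m\le1$, the pair $(B,HB)$ is admissible for every $B\ge1$. For this pair $\sqrt{H\kappa}=\alpha_B$ and $\xi=\alpha_B^2+\alpha_B$. There is a universal constant $c_1\ge1$ such that
\begin{align}
v_B&\le J(\pi_B)/H+c_1\alpha_B&&\text{for all }B\ge1,\label{eq:up}\\
v_B&\ge v^*-c_1\alpha_B&&\text{for all }B\ge4C.\label{eq:down}
\end{align}
When $\alpha_B\le1$, inequality \eqref{eq:up} follows from Lemma~\ref{lem:transfer}, and \eqref{eq:down} follows from \eqref{eq:value} for $q^\circ$ together with Lemmas~\ref{lem:flow} and~\ref{lem:comp}. When $\alpha_B>1$, both are trivial: summing $\partial q\le\nu_0$ over states gives $\|q\|_1\le1$, so $v_B\in[0,1]$.

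Fix $c_0=4c_1$. Let $B_*$ be the least number of the form $8\cdot4^j$, $j\ge0$, that is at least $4C$. Then $B_*\le16C$. If $B_*$ is not among the prices tried by the algorithm, then $C>N/2$, so $\Psi\ge H/2$ and there is nothing to prove. Assume that it is tried.

Suppose that $C\le2$, so that $B_*=8$. Every other price has $\alpha_B\ge2\alpha_8$. By \eqref{eq:up} and \eqref{eq:down},
\[
v_B-c_0\alpha_B\le v^*-3c_1\alpha_B\le v^*-6c_1\alpha_8<v^*-5c_1\alpha_8\le v_8-c_0\alpha_8 .
\]
Thus $\widehat B=8$, and Proposition~\ref{prop:fixed} applies.

Suppose that $C>2$. The same two inequalities give
\[
J(\pihat)/H\ge v_{\widehat B}-c_0\alpha_{\widehat B}\ge v_{B_*}-c_0\alpha_{B_*}\ge v^*-5c_1\alpha_{B_*}.
\]
Here $L\ge\log2$ and $HB_*\le32H(C-1)$, so $\alpha_{B_*}^2\lesssim b_1$, with $b_1$ as in the proof of Proposition~\ref{prop:fixed}. Hence $\Sub(\pihat)\lesssim H(1\wedge\sqrt{b_1})\lesssim\Psi$.
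\end{proof}

\section{Proofs for Switching DRQI}\label{app:switch}

Let $\omega_{s,a}=1\wedge\rho_{s,a}$ on $\cX$, and let $\omega_{s,a}=1$ elsewhere. We first compare the robust and the true Bellman updates. The proof uses the leave-one-out device of \citet{agarwal}, which \citet{li} applied to offline RL.

\begin{proposition}\label{prop:loo}
If $c_2$ is large enough, then with probability at least $1-\delta/3$, for $V\in\{V_0,V_1\}$, all $(s,a)$ and all $\theta\in(0,1/H]$,
\begin{equation}\label{eq:sandwich}
0\le r(s,a)+\gamma P^o_{s,a}V-(\That V)(s,a)\le4\gamma\theta\Var_{s,a}(V)+3\omega_{s,a}/\theta .
\end{equation}
\end{proposition}
\begin{proof}
Condition on $(s_i,a_i)_{i\le N}$. This fixes $\beta$, $\lambda$ and the radii. Fix $(s,a)\in\cX$, and abbreviate $n=N(s,a)$, $P=P^o_{s,a}$, $\Phat=\Phat_{s,a}$ and $\rho=\rho_{s,a}$. The quantity $\Lambda_\theta(V)=-\theta^{-1}\log\Phat e^{-\theta V}$ lies in $[0,H]$, is nonincreasing in $\theta$, and is $1$-Lipschitz in $V$ for the supremum norm.

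\emph{A fixed function.} Let $V\in[0,H]^{\cS}$ be independent of the samples at $(s,a)$, put $v=\Var_{s,a}(V)$, and let $\theta\le1/H$. Set $Y=e^{-\theta(V-PV)}-1$. For $|x|\le1$ we have $x^2/3\le e^{-x}-1+x\le x^2$ and $|e^{-x}-1|\le2|x|$. So $0\le PY\le\theta^2v$, $PY^2\le12PY$ and $|Y|\le2$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
\[
|\Phat Y-PY|\le\sqrt{24uPY/n}+4u/n\le PY+10u/n .
\]
Now $\theta(PV-\Lambda_\theta(V))=\log(1+\Phat Y)$, and $2(y\wedge0)\le\log(1+y)\le y$ for $y\ge e^{-1}-1$. Hence
\begin{equation}\label{eq:fixedV}
-\frac{20u}{n\theta}\le PV-\Lambda_\theta(V)\le2\theta v+\frac{10u}{n\theta}.
\end{equation}

\emph{The fixed points.} For $x=(x_0,x_1)\in[0,H]^2$, let $(V_0^x,V_1^x)$ solve \eqref{eq:switch} with the two equations at $s$ replaced by $V_0(s)=x_0$ and $V_1(s)=x_1$. These functions do not depend on the transitions sampled from $s$. By contraction, first $V_1^x$ and then $V_0^x$ are $1$-Lipschitz in $x$ for the supremum norm. By uniqueness, they equal $V_0,V_1$ when $x=(V_0(s),V_1(s))$.

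Apply \eqref{eq:fixedV} to both functions, for all $x\in\{0,H/N,\dots,H\}^2$, all $\theta=2^{-j}/H$ with $0\le j\le\lceil\log_2N\rceil$, and all of the at most $N$ observed pairs. Some $u\asymp\iota$ makes the total failure probability at most $\delta/3$. Rounding $x$ to the grid changes each of $PV$, $\Lambda_\theta(V)$ and $\theta v$ by at most $4H/N\le4/(n\theta)$. Between consecutive grid values of $\theta$ we use the monotonicity of $\Lambda_\theta$, which loses a factor of two. For large $c_2$ and $V\in\{V_0,V_1\}$, we obtain
\begin{equation}\label{eq:alltheta}
-\rho/\theta\le PV-\Lambda_\theta(V)\le4\theta\Var_{s,a}(V)+\rho/\theta
\end{equation}
whenever $1/(HN)\le\theta\le1/H$. For smaller $\theta$ the same bounds hold because $\rho/\theta\ge H$.

\emph{The robust update.} By KL duality, the infimum in $\That V$ equals $\sup_{\theta>0}\{\Lambda_\theta(V)-\rho/\theta\}$. By \eqref{eq:alltheta}, the terms with $\theta\le1/H$ are at most $PV$, and the others are at most $\Lambda_{1/H}(V)\le PV+H\rho$. Since $PV\ge0$, this proves the left inequality in \eqref{eq:sandwich}. When $\rho\le1$, the right inequality follows from \eqref{eq:alltheta} and $H\rho\le\rho/\theta$. When $\rho>1$, it follows from $(\That V)(s,a)\ge r(s,a)$ and $H\le1/\theta$. For an unobserved pair, $(\That V)(s,a)=r(s,a)$ gives both inequalities.
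\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
Work on the events of Lemma~\ref{lem:count} and Proposition~\ref{prop:loo}. Let $V^{\pihat}(s)$ be the value of $\pihat$ started at $s$ before any switch. The left inequality in \eqref{eq:sandwich} and Lemma~\ref{lem:min} give $V_1\le V^{\pi_1}\le V^*$. On $G$ we have $V_0\le V_1\le V^{\pi_1}=V^{\pihat}$. A second use of the same inequality and lemma therefore gives $V_0\le V^{\pihat}$ everywhere.

Let $D=\{s:\beta(s)\ne\pi^*(s)\}$ and $\omega(s)=\omega_{s,\pi^*(s)}$. Expectations below are over trajectories of $\pi^*$ in the true MDP, and $T_D\ge0$ is the hitting time of $D$. Define
\[
W(s)=\E\Big[\sum_{t\ge0}\gamma^t\omega(s_t)\,\Big|\,s_0=s\Big]>0,\qquad Z(s)=\E\big[\gamma^{T_D}\mid s_0=s\big].
\]

\emph{Step 1: a pointwise bound.} We claim that
\begin{equation}\label{eq:point}
V^*-V_0\le25H\sqrt W+\lambda Z .
\end{equation}
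Fix $0<\theta\le1/(8H)$. Let $\phi(x)=x-4\theta x^2$ and $h_i=\phi\circ V_i$. On $[0,H]$ the function $\phi$ is concave, with slope in $[1-8\theta H,1]$. Consider a state where $V_i(s)\ge(\That V_i)(s,\pi^*(s))$. This holds everywhere for $i=1$, and outside $D$ for $i=0$. Write $r$, $P$ and $\Var$ for the quantities at $(s,\pi^*(s))$. Then \eqref{eq:sandwich} gives
\begin{align*}
h_i(s)&\ge\phi(r+\gamma PV_i)-4\gamma\theta\Var(V_i)-3\omega(s)/\theta\\
&\ge(1-8\theta H)r+\gamma\phi(PV_i)-4\gamma\theta\Var(V_i)-3\omega(s)/\theta\\
&=(1-8\theta H)r+\gamma Ph_i-3\omega(s)/\theta .
\end{align*}
The function $F=(1-8\theta H)V^*-3W/\theta$ satisfies this recursion with equality. By Lemma~\ref{lem:min}, $h_1\ge F$. On $D$ we have $Z=1$ and $h_0\ge h_1-\lambda\ge F-\lambda Z$. Outside $D$ we have $Z(s)=\gamma PZ$. So Lemma~\ref{lem:min} applies to $h_0-F+\lambda Z$ and gives $V_0\ge h_0\ge F-\lambda Z$. Hence
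\[
V^*-V_0\le8\theta H^2+3W/\theta+\lambda Z .
\]
At a state with $W(s)\le1$, take $\theta=\sqrt{W(s)}/(8H)$ to get \eqref{eq:point}. At the other states \eqref{eq:point} is trivial.

\emph{Step 2: two bounds on the suboptimality.} Put $w=\ip{d_0}{W}$ and $\zeta=\ip{d_0}{Z}$. Averaging \eqref{eq:point} over $d_0$ gives
\begin{equation}\label{eq:first}
\Sub(\pihat)\le25H\sqrt w+\lambda\zeta .
\end{equation}
For the second bound, write $E=25H\sqrt W$. On $G$ we have $\lambda=V_1-V_0\le E+\lambda Z$, and on $D$ we have $Z=1$. At each state of $D\cup G$, therefore, either $Z\ge1/2$ or $E\ge\lambda/2$. In the first case $E\le\lambda/2+E^2/(2\lambda)\le\lambda Z+E^2/(2\lambda)$. In the second case $E\le2E^2/\lambda$. Thus
\[
V^*-V_0\le2\lambda Z+2E^2/\lambda\qquad\text{on }D\cup G .
\]
Let $T$ be the hitting time of $D\cup G$ from $s_0\sim d_0$. Before time $T$, the policy $\pihat$ has not switched and agrees with $\pi^*$. Hence $\Sub(\pihat)=\E[\gamma^T(V^*-V^{\pihat})(s_T)]$. Both $\gamma^tW(s_t)$ and $\gamma^tZ(s_t)$ are nonnegative supermartingales, so optional stopping gives
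\begin{equation}\label{eq:second}
\Sub(\pihat)\lesssim\lambda\zeta+H^2w/\lambda .
\end{equation}

\emph{Step 3: coverage.} Let $k=S\iota/N$, so that $\lambda=H\sqrt{k/\eta}$. We have $\muhat^*(s)\omega(s)\le c_2\iota/N$ and $\sum_{s\in D}\muhat^*(s)\le\eta$. Apply \eqref{eq:cover} to $\omega$ and to the indicator of $D$. Since $(S+\tau)/N\le2k\le2\eta$, this gives
\[
w=H\ip{d^*}{\omega}\lesssim HCk,\qquad \zeta\le1\wedge Hd^*(D)\lesssim1\wedge HC\eta .
\]
In particular $\zeta\lesssim\sqrt{HC\eta}$, and \eqref{eq:first} yields $\Sub(\pihat)\lesssim\sqrt{H^3Ck}$.

Because $\beta$ maximizes the counts, $\eta\le m+k$. So \eqref{eq:m} gives $C\eta\lesssim C-1+Ck$, and \eqref{eq:second} yields
\[
\Sub(\pihat)\lesssim H^2C\sqrt{k\eta}\lesssim\sqrt{H^4C(C-1)k}+H^2Ck .
\]
The smaller of these two bounds proves the theorem.
\end{proof}

\section{Proofs for the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
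Put $t=\log(1/\delta)$. We use one family of MDPs, with parameters $n\in\{1,S-2\}$, $K\in\{2,\dots,A\}$ and $p,\Delta\in(0,1]$.

\emph{The MDPs.} There are decision states $1,\dots,n$ and absorbing states $+$ and $-$. Any remaining states are unreachable. Let $r(+,1)=1$ and $r(-,1)=1/2$, and let all other rewards be zero. Set $d_0(i)=p/n$ and $d_0(+)=1-p$. The hidden parameter is $(a_1,\dots,a_n)\in\{1,\dots,K\}^n$. At state $i$, action $a_i$ leads to $+$ with probability $(1+\Delta)/2$, and every other action does so with probability $1/2$. Otherwise the next state is $-$.

A wrong action at a decision state has gap $\gamma\Delta H/4\ge\Delta H/8$. Let $\pihat(\cdot|i)$ be the law of the first action from state $i$. Then
\begin{equation}\label{eq:loss}
\Sub(\pihat)\ge\frac{Hp\Delta}{8}\,\ell,\qquad \ell=\frac1n\sum_{i=1}^n\big(1-\pihat(a_i|i)\big)\in[0,1].
\end{equation}
If $\E\ell\ge1/4$ under the uniform prior on the hidden parameter, then some instance has $\PP(\ell\ge1/8)\ge1/7>\delta$.

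\emph{The data distributions.} We have $d^*(i)=p/(nH)$, and $d^*(\pm)$ does not depend on the hidden parameter. The \emph{expert design} puts mass $p/(nHC)$ on each pair $(i,a_i)$. The \emph{mixed design} puts this mass on each pair $(i,a)$ with $a\le K$. Both put mass $d^*(-)/C$ on $(-,1)$ and the remainder on $(+,1)$. The expert design always has $C_{\pi^*}\le C$. The mixed design is a distribution with $C_{\pi^*}\le C$ provided that $1/C+(K-1)p/(HC)\le1$, that is,
\begin{equation}\label{eq:budget}
(K-1)p\le H(C-1).
\end{equation}
Let $\bar n=Np/(nHC)$ be the expected count of a decision pair of positive mass. The first two cases below use the missing-mass argument of \citet{rajaraman} and \citet{rashidinejad}.

\emph{(a) The term $H^2CS/N$.} Use the expert design with $n=S-2$, $K=2$, $\Delta=1$ and $p=1\wedge\frac{nHC}{2N}$. State $i$ is unsampled with probability at least $1-\bar n\ge1/2$. Restricted to this event, the law of the data does not depend on $a_i$. So $\E\ell\ge1/4$, and \eqref{eq:loss} gives a lower bound of order $H(1\wedge HCS/N)$.

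\emph{(b) The term $H^2Ct/N$.} Use the expert design with $n=1$, $K=2$, $\Delta=1$ and $p=1\wedge\frac{HCt}{4N}$. Since $p/(HC)\le1/2$, the decision state is unsampled with probability at least $e^{-2\bar n}\ge\sqrt\delta$. For one of the two values of $a_1$, we therefore have $\PP(\ell\ge1/2)\ge\sqrt\delta/2>\delta$. This gives a lower bound of order $H(1\wedge HCt/N)$.

If $C=1$, then $L=0$ and the proof is complete. Otherwise, use the mixed design with $p=1\wedge H(C-1)$ in the next two cases. Note that $p\ge1\wedge L$.

\emph{(c) The term $\sqrt{H^3CSL/N}$.} Take $n=S-2$ and $K=\max\{2,A\wedge\lfloor1+H(C-1)\rfloor\}$. Then \eqref{eq:budget} holds and $p\log K\ge L/2$. Let $\Delta=1\wedge\sqrt{\log K/(10\bar n)}$.

Fix $i$ and all the hidden actions other than $a_i$. Let $\PP_a$ be the joint law of the data and the algorithm's randomness when $a_i=a$. Let $\PP_0$ be this law when every action at $i$ leads to $+$ with probability $1/2$. Bounding the KL divergence of a transition by its chi-square divergence gives $\KL(\PP_a,\PP_0)\le\bar n\Delta^2\le(\log K)/10$. The Donsker--Varadhan inequality and the bound $K^y\le1+(K-1)y$ on $[0,1]$ give
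\[
\log K\cdot\E_a\pihat(a|i)\le\frac{\log K}{10}+\log\big(1+(K-1)\E_0\pihat(a|i)\big).
\]
Average over $a\le K$ and use the concavity of the logarithm:
\[
\frac1K\sum_{a\le K}\E_a\pihat(a|i)\le\frac1{10}+\frac{\log(2-1/K)}{\log K}\le\frac1{10}+0.64<\frac34 .
\]
Hence $\E\ell\ge1/4$. This gives a lower bound of order $H\big(p\wedge\sqrt{HCSp\log K/N}\big)$.

\emph{(d) The term $\sqrt{H^3C(1\wedge L)t/N}$.} Take $n=1$, $K=2$ and $\Delta=\frac12\wedge\frac14\sqrt{t/\bar n}$. Again \eqref{eq:budget} holds. The two laws satisfy
\[
\KL(\PP_1,\PP_2)\le\bar n\Big(\Delta^2+\frac{\Delta^2}{1-\Delta^2}\Big)\le\frac{3t}{16}.
\]
Apply the Bretagnolle--Huber inequality to the event $\{\pihat(1|1)\le1/2\}$. Under one of the two laws, $\PP(\ell\ge1/2)\ge\delta^{3/16}/4$. This exceeds $\delta$ because $\delta\le1/8$. We obtain a lower bound of order $H\big(p\wedge\sqrt{HCpt/N}\big)$.

\emph{Combining the cases.} If $p=1$, the largest of the four bounds is at least a constant times $\Psi$. If $p<1$, then $K=2$ and $L\le p$. Let $y$ be $HCS/N$ or $HCt/N$. We have lower bounds of orders $H(1\wedge y)$ and $H(p\wedge\sqrt{py})$. When $y\le p$, the second equals $H\sqrt{py}$. When $y>p$, the first is at least $H(1\wedge\sqrt{py})$. So the largest of the four bounds is again at least a constant times $\Psi$.
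\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Sufficiency follows from Theorem~\ref{thm:main}. By Theorem~\ref{thm:lower}, an algorithm that succeeds on every instance must have $c_3\Psi\le\epsilon$. Since $\epsilon<c_3H$, both terms inside the parentheses in \eqref{eq:Psi} are then at most $\epsilon/c_3$. This gives necessity.

For the expected suboptimality, the lower bound follows from Theorem~\ref{thm:lower} with $\delta=1/8$. For the upper bound, use $\pi_B$ with $B=4C$. This policy does not depend on $\delta$, so for every $\delta\in(0,1)$ Proposition~\ref{prop:fixed} bounds the $(1-\delta)$-quantile of its suboptimality by a constant times $\Psi$. Integrating over $\delta$ gives the claim.
\end{proof}

\end{document}
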